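# STEIN TRANSPORT AT LOW TEMPERATURE: A SHARP LOG-LOG BARRIER AND A RATIONALITY OBSTRUCTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Parallel tempering down to inverse temperature $\beta$ faces a communication barrier of order $\log\beta$. We determine how much of it can be removed by transports whose form is fixed and whose coefficients are unrestricted. Our setting is subanalytic and includes polynomial fields and ReLU networks of any fixed size. The answer depends on the multiplicity $m$ in the expansion $Z_\beta\asymp\beta^{-\gamma}(\log\beta)^{m-1}$. Every velocity class leaves a barrier of at least $(m-1-o(1))\log\log\beta$, and the constant is attained. Finite exchanges obey an arithmetic law: when $m\ge2$, some transport class exchanges $\beta$ with $\beta^a$ at acceptance tending to one if and only if $a$ is rational. This contains Dehn's theorem on dissecting rectangles. Repeatedly squaring $\beta$ keeps the round-trip rate bounded below with $\Theta(\log\log\beta)$ replicas, which is the optimal order. A coarse ladder can therefore beat every fine-ladder limit in its own velocity class by an unbounded factor.

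## 1 INTRODUCTION

Parallel tempering (PT) passes states between a diffuse reference and a concentrated target by swapping neighboring replicas. Colder targets need more replicas and produce more rejected swaps. Moving each state by a transport before the swap can reduce both costs.

CAT-PT (Anonymous, 2027) fits such transports in structured velocity classes and describes their performance through a Stein residual. Its guarantees take the size of that residual as an input, and its general within-class optimality theory concerns the limit of fine ladders. This leads us to ask: *as the temperature tends to zero, what part of the annealing change can no fixed transport class explain?*

Near a nondegenerate minimum, cooling is nearly a rescaling. The difficulty arises where valleys of minimizers meet, as for $U(x)=(x_1x_2)^2$. There the Gibbs measure spreads evenly over a range of scales. In logarithmic coordinates it fills a simplex of dimension $m-1$ and side $\log\beta$, and cooling dilates this simplex. A fixed piecewise-algebraic velocity can translate pieces of the simplex but cannot dilate them. A finite map can dilate it, but only by a rational factor. We turn this picture into theorems for all subanalytic targets and classes.

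Our contributions are as follows.

- We find the optimal barrier, $(m-1)\log\log\beta$ to leading order. It can be kept bounded exactly when $m=1$.
- For $m\ge2$, we prove that asymptotically perfect exchange between $\beta$ and $\beta^a$ is possible exactly for rational $a$.
- We find the optimal order of the number of replicas, and show that fine ladders can be suboptimal by an unbounded factor within one class.

## 2 Related Work

**Parallel tempering.** Syed et al. (2022) developed the communication barrier and the round-trip formula used here. Nagata & Watanabe (2008) computed the low-temperature acceptance of raw swaps for singular targets. It depends on $\gamma$ alone and leads to geometric ladders. Son (2026) and Rudzis (2026) give recent spectral-gap bounds for raw swaps. We show that after optimal transport, $\gamma$ disappears from the leading term and $m$ replaces it.

**Transported exchange.** The closest low-temperature result is due to Tawn & Roberts (2019), who show that rescaling about asymptotically Gaussian modes permits wider temperature gaps. Such modes have $m=1$. Zhang et al. (2026) develop neural transported exchange, and Anonymous (2027) derives the Stein form of the barrier. The lower bounds in the latter assume a large residual or a statistic preserved by the whole class. Ours need neither assumption.

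**Singular models and tame geometry.** Monomial coordinates are standard in singular learning theory (Watanabe, 2009). Bhattacharya et al. (2020) and Wei & Lau (2023) use them to build variational approximations, and our constructions use them too. The logarithmic simplex is a real counterpart of the skeleton in Boucksom & Jonsson (2017). Our lower bounds combine subanalytic preparation with the idea behind Dehn's (1903) theorem: lengths can be perturbed while their rational relations are kept. The polyhedral structure that permits this is related to logarithmic limit sets (Alessandrini, 2013).

## 3 Problem Formulation

We call a set or function *tame* if it is globally subanalytic. Semialgebraic functions are tame, as are restrictions of analytic functions to compact boxes. Tameness is preserved by composition, inversion, differentiation and finite case distinctions. The functions $\exp$ and $\log$ are tame on compact intervals of their domains, but not globally.

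**Assumption 1 (Target).** *The set $\Omega\subset\mathbb R^d$ is bounded, open and tame. The probability density $\varphi>0$ and the energy $U$ are tame and Lipschitz on $\Omega$, with $\inf U=0$ and $U>0$ almost everywhere.*

We index the path by $t=\log\beta$, write $u=\beta U$, and set $\pi_t\propto e^{-u}\varphi$. The reference is $\pi_1$. The target is $\pi_L$, where $L=\log\beta_\star\to\infty$. As $\epsilon\downarrow0$,

$$V(\epsilon):=\int_{U<\epsilon}\varphi=\epsilon^\gamma Q(\log(1/\epsilon))+O(\epsilon^{\gamma+\delta})\tag{1}$$

for a rational $\gamma>0$, some $\delta>0$, and a nonzero polynomial $Q$ (Appendix A). We put $n=\deg Q$. The *multiplicity* is $m=n+1$.

### 3.1 Transport classes

A *tame transport class* is a family of injections $T_\theta:D_\theta\to\Omega$, with $D_\theta\subset\Omega$, that is jointly tame in $(\theta,x)$. The parameter $\theta$ is finite-dimensional and need not be bounded. An exchange between $\pi_t$ and $\pi_{t'}$ proposes $(x,x')\mapsto(T^{-1}x',Tx)$ with a Metropolis correction. It is rejected if the proposal is undefined. We write $A_{t,t'}(T)$ for its stationary acceptance.

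Consider a ladder $1=t_0<\dots<t_K=L$ with edge acceptances $A_k$. Under deterministic even–odd swaps and efficient local exploration, the round-trip rate is

$$\tau=\Big(2+2\sum_k\frac{1-A_k}{A_k}\Big)^{-1}\tag{2}$$

(Syed et al., 2022). All rates below refer to this model.

### 3.2 Velocity classes

A *tame velocity class* $\mathcal V=\{v_\theta\}$ is a jointly tame family of Lipschitz fields with zero flux: $\int_\Omega\nabla\cdot(f\varphi v_\theta)=0$ for every Lipschitz $f$. Zero flux holds if $\varphi$ vanishes on $\partial\Omega$ or if $v_\theta$ has compact support. The Stein residual and local barrier are

$$\rho_t^v=\partial_t\log\pi_t+\mathcal S_tv,\qquad \lambda_t(v)=\tfrac12\mathbb E|\rho^v_t(X)-\rho^v_t(X')|,$$

where $\mathcal S_tv=\nabla\cdot v+v\cdot\nabla\log\pi_t$ and $X,X'\sim\pi_t$ are independent. Define

$$\Lambda_{\mathcal V}=\int_1^L\inf_\theta\lambda_t(v_\theta)\,dt,\qquad \tau^{\rm fine}_{\mathcal V}=(2+2\Lambda_{\mathcal V})^{-1}.$$

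For a regular velocity curve, $\tau$ tends to $(2+2\int\lambda_t(v_t)\,dt)^{-1}$ under ladder refinement (Anonymous, 2027, Theorem 3). Thus $\tau^{\rm fine}_{\mathcal V}$ bounds all these limits from above.

The definitions allow affine maps, polynomials of bounded degree, rational splines with boundedly many knots, and ReLU networks of fixed architecture. They exclude layers with unrestricted exponentials or irrational powers.

## 4 TWO TRANSPORTS IN LOGARITHMIC COORDINATES

### 4.1 Charts

Up to a null set, $\Omega$ is a finite disjoint union of tame analytic charts $B\times(0,1)^k$, with $B$ bounded and open (Appendix A.1). In the coordinates $(b,y)$ of a chart,

$$U=\omega_1\prod_i y_i^{\alpha_i},\qquad \varphi\,dx=\omega_2\prod_i y_i^{\varrho_i-1}\,db\,dy.$$

Here $\alpha_i\ge0$ and $\varrho_i>0$ are rational, and $\omega_1,\omega_2$ are positive and analytic on the closure of the chart.

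Over all charts, $\gamma=\min\varrho_i/\alpha_i$. Call an index *critical* if it attains this minimum. Then $m$ is the largest number of critical indices in a chart. Appendix A.2 checks both statements.

In a chart with critical indices $1,\dots,m'$, put

$$s_i=-\alpha_i\log y_i\quad(i\le m'),\qquad |s|=\sum_i s_i,\qquad \eta=t-|s|.$$

Let $z$ collect the other coordinates. Set $R=t^{1/3}$.

### 4.2 A velocity that translates the simplex

Let $\psi(r)=\min(1,r_+)$ and $\chi(r)=\psi(r-R)$. Define

$$w=\chi(s_1)\,\partial_{s_1}+(1-\chi(s_1))\chi(s_2)\,\partial_{s_2}.\tag{3}$$

We omit the second term if $m'=1$ and take $w=0$ if $m'=0$. This field translates the bulk of the simplex, so its residual concentrates in a layer near one face.

### 4.3 A map that dilates the simplex

For $a\ge1$, in each chart with $m'=m$, keep $z$ fixed and set

$$s_i'=as_i\quad(i\ge2),\qquad s_1'=s_1+(a-1)\Big(t-\sum_{i\ge2}s_i\Big).\tag{4}$$

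This map is monomial in $y$. Its exponents are rational if $a$ is rational or $m=1$.

## 5 Theoretical Analysis

### 5.1 The optimal barrier

**Theorem 1 (Multiplicity determines the barrier).** *Every tame velocity class satisfies*

$$\liminf_{t\to\infty}\ t\,\inf_\theta\lambda_t(v_\theta)\ge m-1,$$

*and hence $\Lambda_{\mathcal V}\ge(m-1-o(1))\log\log\beta_\star$. Some tame velocity class satisfies $\inf_\theta\lambda_t(v_\theta)\le(m-1)/t+O(t^{-4/3})$, and hence $\Lambda_{\mathcal V}\le(m-1)\log\log\beta_\star+O(1)$.*

The lower bound allows the coefficients to be chosen separately at every temperature. Its constant is the same for every degree, width and depth.

### 5.2 Finite exchanges

**Theorem 2 (Rationality obstruction).** *Let $a\ge1$.*

1. *If $a$ is rational, some tame transport class satisfies $\sup_\theta A_{t,at}(T_\theta)\ge1-Ct^{-2/3}$. Its maps are homeomorphisms of $\Omega$, each the flow of a curve in one tame velocity class. If $m=1$, this holds for all real $a\ge1$, with a single class and constant.*
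2. *If $m\ge2$ and $a$ is irrational, every tame transport class satisfies*
$$\limsup_{t\to\infty,\ t'/t\to a}\ \sup_\theta A_{t,t'}(T_\theta)<1.$$

Part 2 allows maps that cut the space in arbitrary real proportions and have coefficients such as $\beta^{\sqrt2}$. Some restriction like tameness is necessary, since (4) works for every $a$ once irrational powers are allowed.

### 5.3 Coarse and fine ladders

**Theorem 3 (Optimal ladder size).**

1. *There are a tame velocity class $\mathcal V$, a tame transport class consisting of flows of $\mathcal V$, and $\tau_0>0$ with the following property. For every $L>1$, some ladder with $K\le1+\log_2L$ edges attains $\tau\ge\tau_0$. If $m=1$, two edges suffice.*
2. *Let $m\ge2$. For every tame transport class and every $a_\star>0$, there is $c>0$ such that each ladder with all $A_k\ge a_\star$ has $K\ge c\log L$.*

By (2), $\tau\ge\tau_0$ forces $A_k\ge2\tau_0$. So when $m\ge2$, a rate bounded below requires order $\log\log\beta_\star$ replicas, and that many suffice. For the class in part 1, Theorem 1 also gives

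$$\frac{\tau}{\tau^{\rm fine}_{\mathcal V}}\ge\big(2\tau_0(m-1)-o(1)\big)\log\log\beta_\star .$$

A flow can match the two ends of a long edge while leaving the annealing path in between. Refining the ladder turns that departure into rejections.

## 6 EXAMPLES

**Deep scalar network.** Let $U=(x_1\cdots x_d)^2$, with $\varphi$ uniform on $(-1,1)^d$. Then $\gamma=1/2$ and $m=d$. The energy $u$ converges to a $\mathrm{Gamma}(1/2)$ variable, so the raw barrier is asymptotic to $\pi^{-1}\log\beta_\star$ at every depth. The optimal tame barrier is $(d-1+o(1))\log\log\beta_\star$.

**Dehn's theorem.** Let $U=x_1x_2$ and $\varphi=1$ on $(0,1)^3$, so that $m=2$. Under $\pi_t$, the triple $(-t^{-1}\log x_1,\ x_3,\ \beta U)$ converges in total variation to a uniform point of the unit square and an independent exponential variable. Under $\pi_{at}$, the triple $(-t^{-1}\log x_1,\ x_3/a,\ \beta^aU)$ does the same for the rectangle $(0,a)\times(0,1/a)$.

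Translating the first two entries and preserving the third is a diagonal affine map of $x$. Suppose the square can be cut into finitely many axis-parallel rectangles and translated to form the $a\times1/a$ rectangle. This gives a piecewise affine class with acceptance tending to one, so Theorem 2 forces $a\in\mathbb Q$. This is Dehn's obstruction (Dehn, 1903; see also Eppstein, 2022).

## 7 Conclusion

At low temperature, fixed tame transports can remove the cost of the power in the partition function. Its logarithmic factor determines the best fine-ladder barrier, the number of replicas, and the gaps that allow asymptotically perfect exchange. These results hold for a fixed target and class as $\beta\to\infty$. The lower bounds give no effective threshold on $\beta$, and the constructions require monomial charts.

## REFERENCES

D. Alessandrini. Logarithmic limit sets of real semi-algebraic sets. *Advances in Geometry*, 2013.

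Anonymous. Complexity-adaptive Stein transport for parallel tempering. Submitted to *ICLR*, 2027.

A. Bhattacharya, D. Pati, and S. Plummer. Evidence bounds in singular models: probabilistic and variational perspectives. arXiv:2008.04537, 2020.

S. Boucksom and M. Jonsson. Tropical and non-Archimedean limits of degenerating families of volume forms. *J. Éc. polytech. Math.*, 2017.

R. Cluckers and D. J. Miller. Stability under integration of sums of products of real globally subanalytic functions and their logarithms. *Duke Math. J.*, 2011. arXiv:0911.4373.

R. Cluckers and D. J. Miller. Lebesgue classes and preparation of real constructible functions. *J. Funct. Anal.*, 2013. arXiv:1209.3439.

G. Comte, J.-M. Lion, and J.-P. Rolin. Nature log-analytique du volume des sous-analytiques. *Illinois J. Math.*, 2000.

M. Dehn. Über Zerlegung von Rechtecken in Rechtecke. *Math. Ann.*, 1903.

D. Eppstein. Orthogonal dissection into few rectangles. arXiv:2206.10675, 2022.

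A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 1952.

J.-M. Lion and J.-P. Rolin. Théorème de préparation pour les fonctions logarithmico-exponentielles. *Ann. Inst. Fourier*, 1997.

K. Nagata and S. Watanabe. Asymptotic behavior of exchange ratio in exchange Monte Carlo method. *Neural Networks*, 2008.

P. Rudzis. Spectral gap bounds for parallel tempering derived from the partition function. arXiv:2612.04551, 2026.

S. Son. Rapid convergence of tempering chains to multimodal Gibbs measures. arXiv:2604.04823, 2026.

S. Syed, A. Bouchard-Côté, G. Deligiannidis, and A. Doucet. Non-reversible parallel tempering: a scalable highly parallel MCMC scheme. *JRSS B*, 2022.

N. G. Tawn and G. O. Roberts. Accelerating parallel tempering: Quantile Tempering Algorithm (QuanTA). *Adv. Appl. Probab.*, 2019.

S. Watanabe. *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press, 2009.

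S. Wei and E. Lau. Variational Bayesian neural networks via resolution of singularities. arXiv:2302.06035, 2023.

L. Zhang et al. Accelerated parallel tempering via neural transports. *ICLR*, 2026.

## A TECHNICAL SETUP

### A.1 Results used from the literature

Besides the usual cell decomposition of tame sets, we use four facts.

**Preparation** (Lion & Rolin, 1997; Cluckers & Miller, 2011, Theorem 2.4). Take finitely many tame functions of $(\xi,y)\in X\times\mathbb R$, and $\varepsilon>0$. The domain splits into finitely many graphs and bands over tame subsets of $X$. Each band has a tame center $y_0(\xi)$ whose graph misses the band. On the band, each function equals $a(\xi)|y-y_0(\xi)|^r$ times a factor in $[e^{-\varepsilon},e^\varepsilon]$, with $a$ tame and $r\in\mathbb Q$. The bound on the last factor follows by subdividing according to its value.

**Rectilinearization** (Cluckers & Miller, 2013, Theorem 1.5). Take finitely many positive tame functions on a tame set. The set splits into finitely many images of tame analytic isomorphisms from sets $B\times(0,1)^k$, with $B$ bounded and open. In these coordinates, each function is a rational monomial in the last $k$ variables times a *unit*, meaning a function that is positive and analytic on the closure. On full-dimensional pieces, the absolute Jacobian has the same form. Applying this to $U$ and $\varphi$ on $\{U>0\}$ gives the charts of Section 4.1.

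**Integration** (Comte et al., 2000; Cluckers & Miller, 2011, Theorem 1.3). Parametric integrals of integrable tame functions are *constructible*: they are polynomials in logarithms of positive tame functions, with tame coefficients. By Puiseux expansion, $V$ is therefore a polynomial in $\log\epsilon$ near zero, with convergent Puiseux series as coefficients. This gives (1) and permits termwise differentiation.

**Hoffman's bound** (Hoffman, 1952). For each matrix $F$ there is $C$ such that every nonempty polyhedron $\{s:Fs\le b\}$ contains a point of norm at most $C\|b_-\|_\infty$.

### A.2 Mass estimates

Let $\mu_t=\beta^\gamma e^{-u}\varphi\,dx$ and $M(t)=\mu_t(\Omega)$, so that $\pi_t=\mu_t/M(t)$. With $Y(t,r)=\beta^\gamma V(r/\beta)$, define

$$M_r(t):=\mu_t(u<r)=e^{-r}Y(t,r)+\int_0^re^{-r'}Y(t,r')\,dr'.$$

Inserting (1) gives, locally uniformly in $r>0$,

$$M_r(t)=(\kappa_r+o(1))t^n,\qquad M_r'(t)=(n\kappa_r+o(1))t^{n-1}.\tag{5}$$

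Here $\kappa_r$ is a positive constant times $\int_0^r y^{\gamma-1}e^{-y}dy$, and $\kappa_r\uparrow\kappa<\infty$. In the same way, $M$ and $M'$ agree with a polynomial and its derivative up to exponentially small errors. Hence

$$M(t)=\kappa t^n(1+O(1/t)),\qquad c_t:=\gamma-\mathbb E_{\pi_t}u=\frac{M'(t)}{M(t)}=\frac nt+O(t^{-2}).\tag{6}$$

Since $e^{-u}$ is not tame, we also use the tame weight $\nu_t=\beta^\gamma(1+u)^{-\gamma-1}\varphi\,dx$. By (1), $Y(t,r)\le Cr^\gamma t^n$ for $r,t\ge1$. Summing over dyadic ranges of $u$ gives

$$\nu_t(\Omega)\le Ct^n,\qquad\nu_t(u\ge r)\le Ct^n/r.\tag{7}$$

Also $\mu_t\le C\nu_t$ everywhere, and $\nu_t\le e^r\mu_t$ on $\{u<r\}$. Therefore, for any functions $0\le F_j\le1$,

$$\mathbb E_{\pi_{t_j}}F_j\to0\iff\int F_j\,d\nu_{t_j}=o(t_j^n).\tag{8}$$

For the chart estimate, temporarily define $\gamma$ and $m$ as in Section 4.1. Let $\Phi(z)\le1$ be the product of the noncritical factors $y_i^{\alpha_i}$. Then

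$$u=e^\eta\Phi\,\omega_1,\qquad \mu_t=e^{\gamma\eta-u}\omega_2\,ds\,\varpi(dz),\tag{9}$$

where $\varpi$ has a monomial density. Noncritical indices satisfy $\varrho_i>\gamma\alpha_i$, so $\widetilde\varpi=\Phi^{-\gamma-\delta}\varpi$ is finite for small $\delta\in(0,\gamma)$. Bound $(1+u)e^{-u}$ by $Cu^{-\gamma-\delta}$ when $\eta>0$, and by $1$ otherwise. This gives

$$(1+u)\mu_t\le Ce^{-\delta|\eta|}\,ds\,\widetilde\varpi(dz).\tag{10}$$

A chart with $m'\ge1$ thus has mass $O(t^{m'-1})$, and the region $|\eta|\le1$ gives a matching lower bound. A chart with $m'=0$ has exponentially small mass. So these $\gamma$ and $m$ agree with those of (1). In particular, $n<d$.

### A.3 Supporting lemmas

A *positive form* of degree at most $k$ is a finite sum of terms $f\prod_{l=1}^{k'}\log g_l$, where $k'\le k$ and the functions $f\ge0$ and $g_l\ge2$ are tame. Two nonnegative functions are *$\varepsilon$-close* if each is at most $e^\varepsilon$ times the other. The following lemmas are proved in Appendix E.

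**Lemma 1 (Integration without cancellation).** *Let $F\ge0$ be tame on $X\times\mathbb R^d$, with $\int F(\xi,x)\,dx$ finite for every $\xi$. For every $\varepsilon>0$, this integral is $\varepsilon$-close on $X$ to a positive form of degree at most $d$.*

**Lemma 2 (Polynomial variation).** *Let $P(\xi,z)$ be a positive form, with $z>0$. There are $C$ and finitely many tame breakpoints $b_i(\xi)$ with the following property. If $0<z\le z'$ and $[z/2,2z']$ contains no breakpoint, then $P(\xi,\cdot)$ varies on $[z,z']$ by a factor of at most $C(z'/z)^C$.*

**Lemma 3 (Growth of signed integrals).** *Let $W(\xi,r)$ be constructible. There are $C,N$ such that, for each $\xi$ and all but $N$ powers of two $r$,*
$$|W(\xi,r)|\le C\sup_{[r/2,\,3r/4]}|W(\xi,\cdot)|.$$

**Lemma 4 (Deformation of scales).** *Let $h:X\to(0,\infty)^N$ be tame, $\xi_j\in X$, and $S_j\to\infty$. After passing to a subsequence, the following hold.*

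*(a) There are $\tilde\xi_j\in X$ with $\log h(\tilde\xi_j)=O(S_j)$. Up to $o(1)$, each $\log h_i(\tilde\xi_j)$ lies between $\log h_i(\xi_j)$ and the point of $[-S_j,S_j]$ nearest to it.*

*(b) Suppose $\log h(\xi_j)/S_j\to\sigma$. Let $\sigma'$ be a positive multiple of $\sigma$, or a point sufficiently near $\sigma$ in the smallest rational subspace containing $\sigma$. Then there are $\xi_j'\in X$ with*
$$\log h(\xi_j')=\log h(\xi_j)+S_j(\sigma'-\sigma)+o(1).$$

We say that $h$ *records* a positive form $P$ if its components include all the $f$ and $g_l$ of $P$. To arrange this, pass to a subsequence on which each $f$ is always zero or always positive. Then restrict $X$ to that sign pattern and discard the zero terms. In this case (a) gives

$$P(\tilde\xi_j)\le(1+o(1))P(\xi_j)+o(1).\tag{11}$$

Indeed, no factor of a term grows by more than $1+o(1)$, unless $f(\xi_j)<e^{-S_j}$. In that case the new term is $O(e^{-S_j}S_j^{\deg P})$.

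## B Proof of Theorem 1: the optimal barrier

Write $H=\gamma-u+\mathcal S_tv$. Then $\mathbb E_{\pi_t}H=c_t$ and $\rho_t^v=H-c_t$. Jensen's inequality and the triangle inequality give

$$\mathbb E(H-c_t)_+=\mathbb E(H-c_t)_-\le\lambda_t(v)\le\mathbb E|H|=c_t+2\,\mathbb EH_-.\tag{12}$$

### B.1 Lower bound

The idea is to treat $c_t$ as a free parameter $c$, and to deform $t$ into $kt$ while keeping $c$ fixed. The positive and negative parts of $H-c$ then integrate to polynomials in $k$ with nonnegative coefficients. Conservation of mass determines their difference.

We may assume $n\ge1$. Suppose that $t_j\to\infty$ and $t_j\lambda_{t_j}(v_{\theta_j})\to\ell<n$.

**Step 1: conservation of mass.** For $\xi=(\beta,c,\theta)$ with $\beta\ge e$ and $c>0$, put

$$I_r^\pm(\xi)=\int_{u<r}(H-c)_\pm\,d\mu_t.$$

For fixed $r$ the integrand is tame, because $\gamma$ is rational and $u$ is bounded. Differentiating $M_r$ gives

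$$\int_{u<r}(\gamma-u)\,d\mu_t=M_r'(t)+e^{-r}r\,\partial_rY.$$

Zero flux, applied to $f=(e^{-u}-e^{-r})_+$, gives

$$\int_{u<r}\mathcal S_tv\,d\mu_t=e^{-r}\beta^\gamma\int_{u<r}\nabla\cdot(\varphi v).$$

Therefore

$$I_r^+-I_r^-=M_r'(t)-cM_r(t)+e^{-r}W(\xi,r),\qquad W=r\,\partial_rY+\beta^\gamma\int_{u<r}\nabla\cdot(\varphi v_\theta).\tag{13}$$

This holds when $r/\beta$ is below a fixed constant, and we set $W=0$ elsewhere. The function $W$ is constructible. Let $N$ be its constant from Lemma 3.

**Step 2: deformation.** Fix $\varepsilon\in(0,1)$ and $r_0\ge2$. Let $\mathcal R$ consist of $(d+1)N+1$ powers of two above $r_0$. For $r\in\mathcal R$, Lemma 1 gives positive forms $P_r^\pm$ that are $\varepsilon$-close to $I_r^\pm$. At $\xi_j=(e^{t_j},c_{t_j},\theta_j)$, (6) and (12) imply

$$\limsup_j P_r^\pm(\xi_j)/t_j^{n-1}\le e^\varepsilon\kappa\ell.\tag{14}$$

Let $h$ record these forms and also include $\beta$ and $c$. Apply Lemma 4(a) with $S_j=t_j$, and rename the new points $\xi_j$. This changes $\log\beta$ and $\log c$ by $o(1)$, and preserves (14) by (11). Pass to a subsequence on which $\log h(\xi_j)/t_j\to\sigma$ and every term divided by $t_j^{n-1}$ converges. Note that $\sigma_\beta=1$ and $\sigma_c=0$.

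For $k=1,\dots,d+1$, Lemma 4(b) with $\sigma'=k\sigma$ gives points $\xi_j^k$ at which

$$\log\beta=kt_j+o(1),\qquad c=(n+o(1))/t_j.$$

Consider a term $f\prod\log g_l$.

- The case $\sigma_f>0$ is excluded by (14).
- If $\sigma_f<0$, the term tends to zero at both $\xi_j$ and $\xi_j^k$.
- If $\sigma_f=0$, the term is multiplied by $k^i+o(1)$, where $i$ counts the $g_l$ with $\sigma_{g_l}>0$.

Thus $P_r^\pm(\xi_j^k)/t_j^{n-1}\to p_r^\pm(k)$. The $p_r^\pm$ are polynomials of degree at most $d$ with **nonnegative coefficients**, and $p_r^\pm(1)\le e^\varepsilon\kappa\ell$.

**Step 3: the flux term.** From here on, constants $C$ do not depend on $\varepsilon$ or $r_0$. We have $p_r^\pm(k)\le e\kappa n(d+1)^d$, and $I_r^\pm$ increases with $r$. So for large $j$, (5) and (13) give

$$|W(\xi_j^k,r)|\le Ce^rt_j^{n-1}\qquad\text{for all real }r\in[1,\max\mathcal R].$$

By the size of $\mathcal R$, some $r\in\mathcal R$ satisfies the conclusion of Lemma 3 at all $d+1$ points $\xi_j^k$. Along a subsequence this $r$ is fixed. For it,

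$$e^{-r}|W(\xi_j^k,r)|\le Ce^{-r/4}t_j^{n-1}.$$

**Step 4: comparison of coefficients.** Divide (13) at $\xi_j^k$ by $t_j^{n-1}$ and let $j\to\infty$:

$$\big|p_r^+(k)-p_r^-(k)-n\kappa_r(k^{n-1}-k^n)\big|\le C(\varepsilon+e^{-r/4}),\qquad k=1,\dots,d+1.$$

By interpolation, every coefficient of the polynomial on the left obeys a bound of the same form. Take the coefficient of $k^{n-1}$ and use nonnegativity:

$$e^\varepsilon\kappa\ell\ge p_r^+(1)\ge n\kappa_{r_0}-C(\varepsilon+e^{-r_0/4}).$$

Letting $\varepsilon\to0$ and $r_0\to\infty$ gives $\ell\ge n$, a contradiction. $\square$

### B.2 Upper bound

In each chart, take $v=\zeta w$, with $w$ from (3) and

$$\zeta=\zeta_0(z)\,\psi(2t-|s|)\prod_i\psi(t^2s_i-1).$$

Here $\zeta_0(z)=\psi(\operatorname{dist}(z)/\epsilon_t-1)$, where $\operatorname{dist}$ is the distance to the boundary of the $z$-domain. We choose $\epsilon_t$ so that $\widetilde\varpi(\zeta_0<1)\le t^{-2}$. If there are no $z$-coordinates, $\zeta_0=1$.

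The field is Lipschitz and compactly supported in the chart, so it extends by zero. Each cutoff uses logarithms only on a fixed compact interval. Treating $e^R$, $e^{2t}$, $t^2$ and $\epsilon_t$ as free parameters therefore gives a tame class.

Let $\bar w=\sum_iw_i$. The component $w_i$ vanishes for $s_i\le R$. Also $|\partial_{s_i}\log\omega_l|\le Ce^{-c_0s_i}$ for some $c_0>0$. The Stein operator is the divergence with respect to $\pi_t$, so we may compute it in the coordinates (9):

$$H=(1-\zeta\bar w)(\gamma-u)+\zeta\,\nabla_s\cdot w+w\cdot\nabla_s\zeta+O\big((1+u)e^{-c_0R}\big).$$

By (3), $\nabla_s\cdot w\ge0$. For large $t$, only the factor $\psi(2t-|s|)$ contributes to $w\cdot\nabla_s\zeta$. That contribution is bounded and vanishes almost everywhere on $\{\zeta=1\}$. Hence

$$H_-\le C(1+u)\big(\mathbf 1\{\zeta\bar w\ne1\}+e^{-c_0R}\big).$$

We integrate using (10) and $M(t)\asymp t^n$.

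- The set $\{\zeta<1\}$ contributes $O(t^{-2})$.
- If $m'\ge3$, then $\bar w\ne1$ forces $s_1,s_2\le R+1$. This contributes $O(R^2t^{m'-3}/t^n)=O(R^2/t^2)$.
- If $m'\le2$, then $\bar w\ne1$ forces $|s|\le2R+2$. This contribution is exponentially small.

So $\mathbb EH_-=O(t^{-4/3})$, and (6) and (12) complete the proof. $\square$

## C Proof of Theorem 2: finite exchanges

Let $p$ be the density of $\pi_t$. Put $q(x)=\pi_{t'}(Tx)|\det\nabla T(x)|$ on the domain $D$ of $T$, and $q=0$ elsewhere. Then $\int q\le1$ and

$$A_{t,t'}(T)=\iint\min\{p(x)q(x'),\,p(x')q(x)\}\,dx\,dx'.$$

Let $\mathcal O=\int\min(p,q)$. The integrand is at least $\min(p,q)(x)\min(p,q)(x')$, and its integral in $x'$ is at most $\min(p,q)(x)$. Thus

$$\mathcal O^2\le A_{t,t'}(T)\le\mathcal O.\tag{15}$$

### C.1 Rational ratios

In the charts with $m'=m$, consider the compact set

$$\mathcal G=\{s_i\ge R\text{ for all }i,\ |\eta|\le R,\ \zeta_0(z)=1\}.$$

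By (10), the union of these sets has $\pi_t$-mass $1-O(R/t)$.

The map (4) has Jacobian $a^n$ and satisfies $at-|s'|=\eta$. On $\mathcal G$ it does not decrease any coordinate, since $s_1'-s_1=(a-1)(\eta+s_1)\ge0$. It therefore changes the units by a factor $1+O(e^{-c_0R})$. By (6) and (9), on $\mathcal G$,

$$\frac qp=\frac{a^nM(t)}{M(at)}\,e^{O((1+u)e^{-c_0R})}=\exp O\big(t^{-1}+(1+u)e^{-c_0R}\big).$$

Hence $\mathcal O\ge1-O(t^{-2/3})$. By (15), every extension of this map from $\mathcal G$ has the required acceptance.

It remains to extend the map as a flow. Apply (4) one coordinate at a time, with $s_1$ last. Each step replaces one $y_i$ by a monomial $\phi(y)$ that is increasing in $y_i$. Choose $\epsilon>0$ so that all critical $y$-coordinates of $\mathcal G$ and its successive images lie in $[\epsilon,1-\epsilon]$.

Take increasing piecewise linear bijections $\psi_\pm$ of $[0,1]$ with boundedly many pieces. Require that they equal the identity near $0$ and $1$, and that $\psi_-(1-\epsilon)\le\epsilon$ and $\psi_+(\epsilon)\ge1-\epsilon$. Then

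$$\operatorname{median}\{\psi_-(y_i),\ \phi(y),\ \psi_+(y_i)\}$$

is strictly increasing in $y_i$. It equals $\phi$ on the required set and equals $y_i$ near the endpoints. Take its convex combination with $y_i$, weighted by a compactly supported distance cutoff in the other coordinates that equals one on the required set.

This gives a bi-Lipschitz homeomorphism $\Psi$ that is the identity outside a compact subset of the chart. The same is true of $\Psi_r=(1-r)\,\mathrm{id}+r\Psi$ for $r\in[0,1]$. So $\Psi$ is the flow of the compactly supported Lipschitz fields $(\Psi-\mathrm{id})\circ\Psi_r^{-1}$.

Treat $r$, the speed, the cutoff widths and the coefficient of $\phi$ as parameters. For rational $a$, these fields and the composed maps form tame classes. If $m=1$, then $a$ enters only through the coefficient of $\phi$, and all estimates are uniform in $a\ge1$. $\square$

### C.2 Irrational ratios

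Let $n\ge1$ and $\xi=(\beta,\beta',\theta)$, with $\beta,\beta'\ge e$. Outside a null subset of $D_\theta$, which we discard, define the tame functions

$$u'=\beta'U\circ T_\theta,\qquad\Delta=u'-u,\qquad J=\Big(\frac{\beta'}\beta\Big)^\gamma\,\frac{\varphi\circ T_\theta}{\varphi}\,|\det\nabla T_\theta|.$$

Then

$$\frac qp=\frac{M(t)}{M(t')}\,Je^{-\Delta}.\tag{16}$$

Suppose the acceptance tends to one along $\xi_j$, with $t_j\to\infty$ and $t_j'/t_j\to a$. By (15), $\int|p-q|\to0$. So $\pi_{t_j}(D_{\theta_j})\to1$, and $Je^{-\Delta}\to a^n$ in probability. By (7), $u$ and $u'$ are tight. Along a subsequence, $(\Delta,J)$ converges in law to a limit supported on the curve $J=a^ne^\Delta$.

**Step 1: the limit law of $\Delta$ has bounded support.** Suppose it is unbounded above. By Lemma 1,

$$G(\xi,z,z')=\nu_t\{x\in D_\theta:\Delta>z,\ J<z'\}$$

is comparable to a positive form. Let $b_i(\xi,z)$ be the breakpoints of that form in the variable $z'$.

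Fix $z>0$. By (8), $G(\xi_j,z,a^ne^z/2)=o(t_j^n)$. Also by (8), $\liminf G(\xi_j,z,Z)/t_j^n>0$ for some finite $Z>a^ne^z$. Lemma 2 then shows that, for all large $j$,

$$b_i(\xi_j,z)\in[a^ne^z/4,\ 2Z]\quad\text{for some }i.\tag{17}$$

Now apply Lemma 2 to each $|b_i|$ in the variable $z$. Pass to a subsequence on which the new breakpoints converge in $[-\infty,\infty]$. Fix $z_0>0$ with $z_0/2$ above all their finite limits. Pass to a further subsequence on which each $|b_i(\xi_j,z_0)|$ converges in $[0,\infty]$.

For fixed $z\ge z_0$, the interval $[z_0/2,2z]$ eventually contains none of the new breakpoints. Hence each $|b_i(\xi_j,z)|$ either tends to infinity or is eventually at most $Cz^C$, with $C$ independent of $z$. For large $z$, this contradicts (17).

The same argument for $(-\Delta,1/J)$ bounds the support below. So there is a constant $r_1$ with $\pi_{t_j}(|\Delta|>r_1)\to0$.

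**Step 2: deformation.** Define $F=\min\{1,|Je^{-\Delta}-a^n|\}$ where $x\in D_\theta$ and $|\Delta|\le r_1$, and $F=1$ elsewhere. This function is tame. By Step 1 and (8), $\int F\,d\nu_t=o(t_j^n)$ at $\xi_j$. Let $P$ be a positive form comparable to this integral.

Let $h$ record $P$ and include $\beta,\beta'$. Apply Lemma 4(a) with $S_j=2at_j$. This changes $t_j$ and $t_j'$ by $o(1)$, and keeps $P=o(t_j^n)$ by (11). Pass to a subsequence on which $\log h/S_j\to\sigma$.

Let $\mathsf L$ be the smallest rational subspace containing $\sigma$. Its projection to the $(\beta,\beta')$ coordinates is a rational subspace containing $(1,a)$. Since $a$ is irrational, this projection is all of $\mathbb R^2$. We can therefore choose $\sigma'\in\mathsf L$ arbitrarily near $\sigma$ with

$$a':=\sigma'_{\beta'}/\sigma'_\beta<a.$$

Zero coordinates of $\sigma$ vanish on $\mathsf L$. We may assume that the other coordinates keep their signs and at most double.

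Take $\xi_j'$ from Lemma 4(b). No term of $P$ has $\sigma_f>0$. Terms with $\sigma_f<0$ still tend to zero, and the others grow by a bounded factor. Thus $P(\xi_j')=o(t_j^n)$.

At $\xi_j'$ we have $t\asymp t_j$, so (8) shows that $F\to0$ in probability. By (16), $q/p\to(a/a')^n>1$ in probability. This contradicts $\int q\le1$. $\square$

## D Proof of Theorem 3: ladder size

**Construction.** Use Theorem 2(1) with $a=2$, adjoining the identity map and the zero field. Fix $t_*\ge2$ with $Ct_*^{-2/3}\le1/4$. A raw edge inside $[1,2t_*]$ has acceptance bounded below, because $U$ is bounded. This handles $L\le2t_*$.

For larger $L$, put $t_k=2^{k-K}L$ for $1\le k\le K$, with $K$ chosen so that $t_1\in[t_*,2t_*)$. Use a raw first edge and the maps of Appendix C.1 on the others. The rejection odds of the latter sum to $O(\sum_kt_k^{-2/3})=O(1)$, so (2) gives $\tau\ge\tau_0$. If $m=1$, use the ladder $1<t_*<L$.

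**Lower bound.** It suffices to show that $A_{t,t'}(T_\theta)\ge a_\star$ forces $t'/t$ to be bounded. Suppose instead that $t_j'/t_j\to\infty$, with $t_j\ge1$.

By (15), the measure $\min(p,q)\,dx$ has mass at least $a_\star$. The set $\{q<a_\star p/4\}$ carries at most $a_\star/4$ of it. By (7), so does each of $\{u\ge r\}$ and $\{u'\ge r\}$, for a large fixed $r$. On the remainder, (16) gives $J\ge c_j:=c_0(t_j'/t_j)^n$ for a constant $c_0>0$.

Treat $c>0$ as a parameter, and define

$$G(\xi,c)=\nu_t\{x\in D_\theta:u'<r,\ J\ge c\}.$$

We have shown that $G(\xi_j,c_j)\gtrsim t_j^n$. For all parameter values, (7) and the change of variables by $T_\theta$ give

$$G\le Ct^n,\qquad G\le Y(t',r)/c\le C(t')^n/c.\tag{18}$$

By Lemma 1, along a subsequence there is a single term $f\prod\log g_l$ that is at most $CG$ everywhere and is of order $t_j^n$ at $(\xi_j,c_j)$.

Let $h=(\beta,\beta',c,f,g_1,g_2,\dots)$ on $\{f>0\}$, and put $S_j=\max(t_j',\log g_1,\log g_2,\dots)$. Then $\log\beta=o(S_j)$, while $\log c$ and $\log f$ are $O(\log S_j)$. Pass to a subsequence on which $\log h/S_j\to\sigma$, and apply Lemma 4(b) with $\sigma'=k\sigma$. This changes $\beta$, $c$ and $f$ by factors $1+o(1)$.

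If some $\sigma_{g_l}>0$, the term grows by at least $k+o(1)$ for $k>1$. Large $k$ contradicts the first bound in (18). Otherwise $\sigma_{\beta'}=1$. Then the term is asymptotically unchanged while $t'$ is multiplied by $k+o(1)$, and small $k$ contradicts the second bound. $\square$

## E Proofs of the supporting lemmas

*Proof of Lemma 1.* We show that integrating one variable out of a term $f\prod_{l\le k}\log g_l$ gives a function $O(\varepsilon)$-close to a positive form of degree at most $k+1$. Iterating $d$ times with smaller $\varepsilon$ proves the lemma.

Prepare $f$ and the $g_l$. On each band, substitute $s=\log|y-y_0(\xi)|$. The integral over the band is $O(\varepsilon)$-close to

$$a(\xi)\int_Ie^{rs}\prod_l\ell_l(s)\,ds,\qquad\ell_l(s)=\log a_l(\xi)+r_ls\ge\tfrac12.$$

Here $r$ and the $r_l$ are rational, and the finite endpoints of $I$ are logarithms of tame functions.

The integral diverges exactly when $a>0$ and $I$ has an infinite end on which $e^{rs}$ does not decay. This is a tame condition. By Tonelli's theorem it holds only on a null set of the remaining integration variables, so we may set the value to zero there.

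If $g\ge1$ is tame, then $\log g$ is a positive form of degree at most one, because $\log$ is tame on $[1,2]$. This applies to $|I|$ when $I$ is bounded. It also applies to $\ell_l(s_0)$ whenever $s_0\in\bar I$ and $e^{s_0}$ is tame.

If $r=0$, write each $\ell_l$ as a convex combination of its endpoint values and expand. The integral is $|I|$ times a positive combination of products of endpoint values. This is a positive form of degree at most $k+1$.

If $r\ne0$, use the bound $\ell_l(s)/\ell_l(s')\le1+C|s-s'|$. It shows that all but an $\varepsilon$ fraction of the integral lies within a distance $C_\varepsilon$ of the endpoint where $e^{rs}$ is largest, uniformly in $\xi$. Divide that part of $I$ into a large fixed number of equal pieces. On each piece, the integrand is $\varepsilon$-close to its value at an endpoint. The endpoints are logarithms of tame functions, so the Riemann sum is a positive form of degree at most $k+1$. $\square$

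*Proof of Lemma 2.* Prepare all the $f$ and $g_l$ in the variable $z$. Take the centers and the finite band boundaries as breakpoints, extended by zero off their bases. If none lies in $[z/2,2z']$, then $[z,z']$ lies in one band. On it, the distance to the center varies by a factor of at most $2z'/z$. So each $f$ and $g_l$ varies by a factor of at most $C(z'/z)^C$. Since $g_l\ge2$, a bound of the same form holds for $\log g_l$, and hence for $P$. $\square$

*Proof of Lemma 3.* Write $W_0=W$ as a polynomial in logarithms. Order its monomials by degree and then lexicographically. Given $W_i$, let $B_i(\xi,r)$ be its leading nonzero coefficient, or $1$ if all coefficients vanish. Put $W_{i+1}=\partial_r(W_i/B_i)$.

For each $\xi$, outside boundedly many values of $r$, all functions involved are $C^1$ and the leading monomials are locally constant. The derivative of each logarithm is tame, so each step lowers the leading monomial. Thus $W_k=0$ for some $k$ independent of $\xi$.

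By Lemma 2, all but boundedly many dyadic intervals $I_0=[r/2,r]$ have two properties: they contain no exceptional value, and each $|B_i|$ varies on them by a bounded factor. Fix such an interval. By Rolle's theorem, each $W_i$ either vanishes on $I_0$ or has at most $k$ zeros there.

We prove by downward induction on $i$ that, for every $\delta>0$,

$$\sup_{I_0}|W_i|\le C_\delta\operatorname{avg}_I|W_i|\qquad\text{for all intervals }I\subset I_0\text{ with }|I|\ge\delta|I_0|.$$

This is trivial for $i=k$. For the inductive step, it suffices to treat $G=W_i/B_i$, whose derivative is $W_{i+1}$. By the zero count, $G$ is monotone on a subinterval of $I$ of length $|I|/(k+1)$. Let $I'$ be the middle third of that subinterval. Comparing with the averages of $G$ over the outer thirds gives

$$\int_{I'}|W_{i+1}|\le C\operatorname{avg}_I|G|.$$

The induction hypothesis on $I'$ now yields

$$\sup_{I_0}|G|\le\operatorname{avg}_I|G|+|I_0|\sup_{I_0}|W_{i+1}|\le C_\delta\operatorname{avg}_I|G|.$$

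Taking $i=0$ and $I=[r/2,3r/4]$ proves the lemma. $\square$

*Proof of Lemma 4.* Rectilinearize $h$, and pass to a subsequence lying in one chart. With $s=-\log y\in(0,\infty)^k$,

$$\log h=Es+\log\omega(b,e^{-s}).$$

Here $E$ is a rational matrix, and $\log\omega$ is bounded and uniformly continuous. We always keep $b$ fixed. If we change only coordinates of $s$ whose old and new values are at least a fixed positive multiple of $S_j$, then $\log\omega$ changes by $o(1)$.

(a) Let $\ell$ range over the rows of $E$ and the coordinate functions. Require $\ell(\tilde s)$ to lie between $\ell(s_j)$ and the point of $[-2S_j,2S_j]$ nearest to it. These linear constraints hold at $s_j$, and the origin violates each by at most $2S_j$. Hoffman's bound gives a solution $\tilde s_j=O(S_j)$.

Coordinates of $s_j$ that are at most $2S_j$ are unchanged, and the others remain at least $2S_j$. So $\tilde s_j$ lies in the chart, and $\log\omega$ changes by $o(1)$. Since $\log\omega$ is bounded, the constraints on $E\tilde s_j$ give the claim.

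(b) Apply the construction in (a) with a large multiple of $S_j$. This changes $\log h$ by $o(1)$ and lets us assume that $s_j/S_j\to\varsigma\ge0$, with $E\varsigma=\sigma$. Let $I$ be the support of $\varsigma$.

The space $E(\mathbb R^I)$ is rational and contains $\sigma$. So for either kind of $\sigma'$ in the statement, there is $\varsigma'\in\mathbb R^I$ that is positive on $I$ and satisfies $E\varsigma'=\sigma'$. Put

$$s_j'=s_j+S_j(\varsigma'-\varsigma).$$

Only the coordinates in $I$ change, and they are of order $S_j$ both before and after. The corresponding points $\xi_j'$ have the required property. $\square$
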